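# The Query Cost of Reusing Private Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In Z. Xu's Private Optimization model, a user minimizes a weighted sum of $m$ convex functions on $[0,1]$ to accuracy $\epsilon$. She requests derivatives from a provider who knows the functions but not the weights. Privacy at level $L$ means that the minimizers the provider considers possible cannot be covered by $L-1$ intervals of length $\delta$, where $2\epsilon<\delta\le 1/L$. For one problem, $\log(1/\epsilon)+O(L)$ queries suffice. We show that, for $L\ge3$, this additive bound fails once the same weights are used in $T\ge2$ problems whose minimizers must all be protected.

1. If the problems can be interleaved, the worst-case query complexity has order $T^2L\log(1/\epsilon)$ as $\epsilon\to0$. For $m=2$, the coefficient of $\log(1/\epsilon)$ is exactly $T+T(T-1)(L-2)$.
2. If the problems are solved one after another, each except the last requires $\lceil1/\epsilon\rceil-1$ queries.
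3. Take $T=m=2$, $\delta=1/L$ and $M=\log(1/(L\epsilon))\ge10$, with well-conditioned costs whose derivatives are bounded. The worst-case complexity is still $\Theta(LM)$. The optimal expected number of queries of a zero-error randomized strategy is $\Theta(M+LM/\log M)$.

# Chapter 1. Introduction

A user's weights describe her priorities, and these usually outlast any one decision. When she returns to a data provider with new cost functions, the provider can combine what the two interactions reveal.

Xu's thesis [1] shows that one decision can be hidden cheaply. Its strategy uses at most $\lceil\log(1/(L\epsilon))\rceil+2L-1$ queries, and so avoids the factor of $L$ incurred by replicating a search. Can this guarantee be extended to several decisions? We determine how far it can go, through lower bounds and strategies that match them. Logarithms are in base 2, and $\log^+z=\max\{\log z,0\}$.

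## 1.1 Preview of the Model

The user holds one weight vector $\alpha$ and faces $T$ problems,

$$\text{minimize }\sum_{i=1}^m\alpha_if_i^t(x)\ \text{ over }x\in[0,1],\qquad t=1,\dots,T.$$

A query names a problem and a point, and the provider returns the $m$ derivatives there. At the end, the provider lists the weights that could have produced the whole interaction. We impose the accuracy and covering constraints of [1] on each problem.

## 1.2 Preview of Main Results

The table gives the optimal number of queries for $L\ge3$. The first four rows concern worst-case length as $\epsilon\to0$, with the other parameters fixed. The last two assume $T=m=2$, $\delta=1/L$ and $M=\log(1/(L\epsilon))\ge10$, and hold with absolute constants.

| Setting | Query complexity |
|---|---|
| One problem [1] | $\log(1/\epsilon)+O(L)$ |
| $T\ge2$ interleaved problems | $\Theta(T^2L\log(1/\epsilon))$ |
| The same, with $m=2$ | $(T+T(T-1)(L-2))\log(1/\epsilon)+O_{T,L,\delta}(1)$ |
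| $T\ge2$ consecutive problems | $(T-1)/\epsilon+O(TL\log(1/\epsilon))$ |
| Well-conditioned class, worst-case length | $\Theta(LM)$ |
| Well-conditioned class, expected length | $\Theta(M+LM/\log M)$ |

## 1.3 Related Work

The closest work is [1], whose search model was developed by Tsitsiklis, Xu and Xu [2]. Xu, Xu and Yang [4] determined the search complexity within an additive constant. They also proved an additive privacy cost for convex minimization under a minimax criterion [5].

Multiplicative costs of order $L\log(1/\epsilon)$ are known under a different, Bayesian criterion [3, 4, 5]. Our lower bounds hold under the covering criterion, for which a single problem is cheap. The multidimensional results of [4, 5] concern independently varying coordinates, protected jointly. Here the minimizers are linked through common weights, and the adversary knows the link. We know of no earlier bounds for this setting.

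Intersecting candidate sets is a familiar attack on anonymized data [6], whereas differential privacy comes with composition theorems [7]. Our results give the query cost of resisting such an intersection.

We borrow several tools. Fake bisections, and the use of $\|\alpha\|$ in place of a random seed, come from [1]. Section 3.4 combines a stepping form of interpolation search [8] with the principle that Lipschitz functions are nearly affine at most scales [9]. Lemma 7 is a classical nested-interval argument in the style of [10].

### 1.3.1 Organization

Chapter 2 treats the cost functions allowed in [1], and Chapter 3 treats well-conditioned ones. Chapter 4 lists open questions. Routine lemmas are proved in the appendices.

# Chapter 2. Private Optimization with Reused Weights

This chapter sets up the model and states the results for interleaved and consecutive problems. The lower bounds are proved in Section 2.6 and the upper bounds in Section 2.7.

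## 2.1 The Model

Fix $m,T\ge2$ and let $\mathcal A=(0,\infty)^m$. As in [1], $\mathcal F$ consists of the $m$-tuples of differentiable, strictly convex functions on $\mathbb R$ in which one function has positive derivative at $0$ and another has negative derivative at $1$. An *instance* is $f=(f^1,\dots,f^T)\in\mathcal F^T$. Write

$$v_t(q)=\big((f_1^t)'(q),\dots,(f_m^t)'(q)\big),\qquad x_t(\alpha)=\arg\min_{x\in[0,1]}\sum_i\alpha_if_i^t(x).$$

The coordinates of $v_t$ are continuous and strictly increasing. For $q\in[0,1]$, the vector $v_t(q)$ has both a positive and a negative coordinate.

A query is a pair $(t,q)$ with $q\in[0,1]$, and its response is $v_t(q)$. A *strategy* is a measurable rule that either chooses the next query or stops and outputs $\hat x_1,\dots,\hat x_T$. It may use $\alpha$, the past responses, and a private random seed with finitely many values, each of positive probability.

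The *length* of a strategy is its maximum number of queries over all weights, instances and seeds. A strategy is *sequential* if the problem index of its queries never decreases.

## 2.2 Private User Strategies

A *transcript* is the list of queries and responses in a complete run.

**Definition 1.** A weight vector is *consistent* with a transcript $\tau$ if, for some seed, the strategy with those weights and the responses in $\tau$ submits exactly the queries in $\tau$. The *information set* for problem $t$ is

$$\mathcal I_t=\{x_t(\alpha'):\alpha'\text{ is consistent with }\tau\}.$$

A set is *$(\delta,k)$-coverable* if it lies in a union of $k$ closed intervals of length at most $\delta$.

**Definition 2.** A strategy is *$(\epsilon,\delta,L)$-private* if, for all weights, instances, seeds and $t$:

1. *Accuracy constraint:* $|\hat x_t-x_t(\alpha)|\le\epsilon/2$.
2. *Privacy constraint:* $\mathcal I_t$ is not $(\delta,L-1)$-coverable.

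It is *strongly private* if the second condition survives the deletion of any null set from $\mathcal I_t$.

Both criteria occur in [1]. Its Definition 5 uses the strong one, and its Proposition 2 relates the plain one to the provider's probability of success. All our lower bounds assume only the plain criterion, so they apply to both.

## 2.3 Main Results

Throughout, $L\ge2$ is an integer and $0<2\epsilon<\delta\le1/L$. Let $N_T^*(\epsilon,\delta,L)$ be the least length of a private strategy, and put

$$S_0=1+(T-1)(L-2),\qquad S_1=1+(T-1)L.$$

**Theorem 1.** *For all $m,T\ge2$,*

$$TS_0\log\frac{\delta^2}{5T\epsilon}\ \le\ N_T^*(\epsilon,\delta,L)\ \le\ TS_1\Big(\log^+\frac1{S_1\epsilon}+4\Big).$$

*The upper bound is achieved by a deterministic, strongly private strategy. If $m=2$, a deterministic private strategy achieves it with $S_0$ in place of $S_1$.*

**Corollary 1.** *For $m=2$ and fixed $T,\delta,L$,*

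$$\lim_{\epsilon\to0}\frac{N_T^*(\epsilon,\delta,L)}{\log(1/\epsilon)}=T+T(T-1)(L-2).$$

**Theorem 2.** *Let $m,T\ge2$ and $L\ge3$. In every run, a sequential private strategy submits at least $\lceil1/\epsilon\rceil-1$ queries to each of the first $T-1$ problems. Conversely, some deterministic, strongly private sequential strategy has length at most*

$$(T-1)(\lceil1/\epsilon\rceil-1)+TL(\log(1/\epsilon)+4).$$

## 2.4 Interpretation

Think of a consistent weight vector as a decoy. With one problem, a decoy costs two queries: the user picks two nearby points, and some weight vector has its minimizer between them.

With several problems, a decoy is credible only if the transcript solves all $T$ problems for it. The user can pick its minimizer in one problem, but she must search for it in the other $T-1$. She may also need different decoys for each problem, which explains the second factor of $T$.

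For $T\ge3$ and $L\ge4$, the coefficient $TS_0$ exceeds $TL$. Even a budget of $L$ full searches per problem is then insufficient for small $\epsilon$.

## 2.5 Preliminaries

The three lemmas in this section are proved in Appendix A.

**Lemma 1.** *Suppose that a strategy is accurate and $\alpha$ is consistent with $\tau$. As the instance ranges over the allowed instances that agree with the responses in $\tau$, the minimizer $x_t(\alpha)$ stays in an interval of length $\epsilon$.*

**Lemma 2.** *A subset of $[0,1]$ is not $(\delta,L-1)$-coverable if and only if it contains $L$ points with pairwise distances greater than $\delta$.*

**Scalar instances.** Let $g_1,\dots,g_T$ be continuous and strictly increasing on $[0,1]$, with $|g_t|<B$ there. Extend them to $\mathbb R$ with slope 1, and set

$$v_t=(g_t+B,\ g_t-B,\ \dots,\ g_t-B).$$

This defines an instance in $\mathcal F^T$, and

$$\alpha\cdot v_t(x)=\|\alpha\|_1\big(g_t(x)-\theta(\alpha)\big),\qquad \theta(\alpha)=B\,\frac{\alpha_2+\dots+\alpha_m-\alpha_1}{\|\alpha\|_1}.\tag{1}$$

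The *key* $\theta(\alpha)$ takes every value in $(-B,B)$. When it lies in $g_t([0,1])$, we have $x_t(\alpha)=g_t^{-1}(\theta(\alpha))$. A key is consistent if it is the key of a consistent weight vector.

**Settled weights.** A *public phase* is a querying procedure that does not use $\alpha$. After such a phase, the *bracket* of $\alpha$ in problem $t$ is $[l,r]$, where:

- $l$ is the largest queried point with $\alpha\cdot v_t(l)\le0$, or $0$ if there is none;
- $r$ is the smallest queried point with $\alpha\cdot v_t(r)>0$, or $1$ if there is none.

The bracket contains $x_t(\alpha)$. Call $\alpha$ *settled* if all $T$ of its brackets have length at most $\epsilon$. The next lemma isolates the mechanism of Partitioned Bisection Search [1].

**Lemma 3.** *Fix positive integers $G_t$ and let $b_t=\lceil\log^+(1/(G_t\epsilon))\rceil$. Suppose that a public phase queries the grid $\{i/G_t:0<i<G_t\}$ in each problem $t$. With $b_t$ more queries to each problem $t$ and no more randomness, it can be completed to an accurate strategy for which*

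$$\mathcal I_t\supseteq\{x_t(\alpha):\alpha\text{ is settled}\}\quad\text{for every }t.$$

## 2.6 Proof of Theorems 1 and 2: Lower Bounds

### 2.6.1 Interleaved Problems

We make each $g_t$ resemble a staircase with hidden jumps. The flat parts of different staircases lie at different heights, so each key falls in a jump of at least $T-1$ of them. The staircases also cross the middle of $[0,1]$ over disjoint ranges of keys, so each needs its own decoys.

**The cells.** Let

$$H=\lceil2/\delta\rceil,\qquad n=TH+1,\qquad w=\frac{\delta}{2TH}\ge\frac{\delta^2}{5T}.$$

For problem $t$, divide $[0,1]$ into $n$ cells at points $0=a_{t,0}<\dots<a_{t,n}=1$. The $H$ cells numbered $(t-1)H+2,\dots,tH+1$ are *long* and have equal length. All other cells have length $w$.

The short cells have total length at most $\delta/2$, so every cell has length between $w$ and $\delta/2$. In particular,

$$a_{t,(t-1)H+2}\le\delta,\qquad a_{t,tH}\ge1-\delta.\tag{2}$$

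Prescribe $g_t(a_{t,i})=c_{t,i}:=iT+t$. These *levels* are distinct integers. Take $B=(n+1)T+1$, and define the *jump range* of cell $i$ to be

$$[c_{t,i-1}+\tfrac13,\ c_{t,i}-\tfrac13].$$

**The responses.** Fix a private strategy of finite length, a seed, and weights with key $\theta_0=T+\frac12$. Each cell has a *live interval*, initially the whole cell. A query in the interior of a live interval splits it, and the longer part remains live.

After this update, answer a new query in the interior of cell $i$ as follows.

- If it is at or to the left of the live interval's left end, choose a value of $g_t$ in $(c_{t,i-1},c_{t,i-1}+\frac13)$.
- Otherwise, choose a value in $(c_{t,i}-\frac13,c_{t,i})$.

Live intervals only shrink, and finitely many values have been assigned at any time. The values can therefore be chosen to keep $g_t$ strictly increasing. When the strategy stops, linear interpolation gives a fixed instance that produces this transcript.

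**Claim 1.** *If the jump range of a cell contains a consistent key, then the interior of that cell received at least $\log(w/\epsilon)$ queries.*

*Proof.* Without changing any response, we can make $g_t$ equal the key at any interior point of the live interval. By Lemma 1, that interval has length at most $\epsilon$. It began with length at least $w$, and each query removed at most half of it. ∎

**Counting the cells.** By Lemma 2, $\mathcal I_t$ contains $L$ points with pairwise distances greater than $\delta$. The middle $L-2$ of them lie in $(\delta,1-\delta)$. By (2), their keys lie in

$$(c_{t,(t-1)H+2},\ c_{t,tH}).\tag{3}$$

A whole cell lies between any two of these points, so their keys differ by at least $T$. The intervals (3) for different $t$ are at distance at least $2T$ from one another, and at least $T$ from $\theta_0$.

Including $\theta_0$, we thus have $1+T(L-2)$ consistent keys in $[T+\frac12,nT]$, pairwise at least $T$ apart. Jump ranges are shorter than $T$, so none contains two of these keys.

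Each key belongs to $g_s([0,1])$ for every $s$. It lies in a jump range of problem $s$ unless it is at distance less than $\frac13$ from a level of that problem, and this happens for at most one $s$. For the half-integer $\theta_0$ it never happens. Claim 1 therefore applies to at least

$$T+T(L-2)(T-1)=TS_0$$

distinct cells. This proves the lower bound in Theorem 1. ∎

### 2.6.2 Consecutive Problems

Here the next problem magnifies any gap left in the current one. Consider a run of a sequential private strategy, and let $t<T$. Suppose that an interval $(a,b)\subseteq[0,1]$ with $b-a>\epsilon$ contains no query to problem $t$. Replace problem $t+1$ by the one with

$$v_{t+1}(x)=v_t\big(a+(b-a)x\big).$$

This problem belongs to $\mathcal F$. Run the strategy again with the same weights and seed. Since it is sequential, its queries to problem $t$ are unchanged.

Let $\alpha'$ be consistent with the new transcript, and suppose that $x_t(\alpha')\in(a,b)$. Compose $v_t$ with an increasing homeomorphism that fixes every point outside $(a,b)$, leaving the other problems as they are. This preserves all responses and can move $x_t(\alpha')$ anywhere in $(a,b)$, contrary to Lemma 1.

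Hence $x_t(\alpha')\le a$ or $x_t(\alpha')\ge b$. In the first case, $\alpha'\cdot v_t(a)\ge0$ and $x_{t+1}(\alpha')=0$. In the second, $\alpha'\cdot v_t(b)\le0$ and $x_{t+1}(\alpha')=1$. Thus $\mathcal I_{t+1}\subseteq\{0,1\}$, which violates privacy for $L\ge3$.

The queries to problem $t$ therefore leave no gap longer than $\epsilon$, so there are at least $\lceil1/\epsilon\rceil-1$ of them. ∎

## 2.7 Proof of Theorems 1 and 2: Upper Bounds

**Overview of the Strategy.** The user creates $L$ groups of decoys in each problem and publicly solves the other problems on their behalf. Only then does she use her own weights.

### 2.7.1 The Decoy Completion Strategy

Choose closed intervals $C_1,\dots,C_L\subseteq[0,1]$ of positive length at most $\epsilon$, with $0\in C_1$, $1\in C_L$, and pairwise distances greater than $1/L$. This is possible because $1/(L-1)>1/L$.

**Part 1: Submit fixed queries.** In each problem $t$, query the grid with $G_t$ cells and both ends of every $C_j$.

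**Part 2: Create decoys.** For each $t$ and each $C_j=[a,b]$, let

$$W_{t,j}=\{\alpha\in\mathcal A:\alpha\cdot v_t(a)<0<\alpha\cdot v_t(b)\}.$$

This set is open. It is nonempty because, for $x\in(a,b)$, some positive vector is orthogonal to $v_t(x)$.

**Part 3: Solve the other problems for the decoys.** For each $(t,j)$ and each $s\ne t$, shrink $W_{t,j}$ to a nonempty open subset on which $\alpha\cdot v_s(q)$ has a constant nonzero sign for every grid point $q$. Such a subset exists because finitely many hyperplanes cannot cover an open set.

The remaining weights share a grid cell in problem $s$. Bisect that cell $b_s$ times, shrinking $W_{t,j}$ in the same way after each response. All choices follow a fixed rule that ignores the user's weights.

**Part 4: Search and estimate.** Complete the strategy by Lemma 3.

### 2.7.2 Completing the Proof of the Upper Bounds

**Accuracy Constraint.** This is part of Lemma 3.

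**Privacy Constraint.** Every vector in the final set $W_{t,j}$ is settled. Take one such vector $\alpha$, and a coordinate $k$ with $v_{t,k}>0$ on $[0,1]$. For $x$ near $x_t(\alpha)$, the vector

$$\alpha-\frac{\alpha\cdot v_t(x)}{v_{t,k}(x)}\,e_k$$

belongs to $W_{t,j}$ and has minimizer $x$ in problem $t$. So $\mathcal I_t$ contains an open subinterval of every $C_j$. An interval of length $\delta$ meets at most one $C_j$, which gives strong privacy.

**Length in Theorem 1.** Take $G_t=S_1$ for all $t$, and write $b$ for the common value of $b_t$. Each problem receives $S_1-1+2L\le3S_1$ queries in Part 1, $(S_1-1)b$ in Part 3, and $b$ in Part 4. The stated bound follows.

If $m=2$, omit $C_1$ and $C_L$, query $0$ and $1$ instead, and take $G_t=S_0$. In each problem, one derivative is positive throughout $[0,1]$ and the other is negative. For small $\eta>0$, the vectors $(1,\eta)$ and $(\eta,1)$ are therefore settled, and in each problem their minimizers are the two endpoints. Hence $\mathcal I_t$ still meets every $C_j$, and the strategy is private. Each problem receives

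$$S_0-1+2(L-2)+2+S_0b\le S_0(b+3)$$

queries.

**Length in Theorem 2.** Use all $L$ intervals, with $G_t=\lceil1/\epsilon\rceil$ for $t<T$ and $G_T=S_1$. Carry out Part 1 in order of $t$. Since $b_t=0$ for $t<T$, all later queries go to problem $T$, and the strategy is sequential. Besides the first $T-1$ grids, it uses at most

$$2TL+S_1(1+b_T)\le TL(\log(1/\epsilon)+4)$$

queries. ∎

# Chapter 3. Well-Conditioned Costs

The staircases of Chapter 2 have extreme curvature. We now show that the factor $L$ persists when the curvature is nearly constant. In this setting, randomness also makes decoys cheaper to find.

## 3.1 The Model and Main Result

Let $T=m=2$. Let $\mathcal G\subset\mathcal F$ consist of the pairs that satisfy, for $0\le x<x'\le1$ and $i=1,2$,

$$\frac12\le\frac{f_i'(x')-f_i'(x)}{x'-x}\le\frac32,$$

together with $1\le f_1'\le3$ and $-3\le f_2'\le-1$ on $[0,1]$.

Definition 2 is now imposed only on instances in $\mathcal G^2$, still for every seed. Let $N_{\mathcal G}^*$ be the least length of a private strategy. The *expected length* of a strategy is the supremum, over weights and instances, of its mean number of queries. Let $\overline N_{\mathcal G}^*$ be the infimum of this quantity over private strategies.

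**Theorem 3.** *Let $T=m=2$, $L\ge3$, $\delta=1/L$, and $M=\log(1/(L\epsilon))\ge10$. With absolute implied constants,*

$$N_{\mathcal G}^*=\Theta(LM),\qquad \overline N_{\mathcal G}^*=\Theta\Big(M+\frac{LM}{\log M}\Big).$$

*Both statements also hold for strong privacy.*

The length of a deterministic strategy equals its expected length. Randomization therefore saves a factor of order $\min\{L,\log M\}$ in expected length.

## 3.2 Preliminaries

The lower bounds reduce to a *matching game* with two unknown functions, $g_1$ on $[1,2]$ and $g_2$ on $[0,3]$. A function is *admissible* if it fixes the ends of its domain and its difference quotients lie in $[\frac12,\frac32]$. A player evaluates the functions adaptively.

A value $\theta\in(1,2)$ is *pinned* if, for each $s$, the preimages $g_s^{-1}(\theta)$ over all admissible functions agreeing with the responses lie in an interval of length $2^{-M}$. The player may choose which value to pin.

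The *known points* of $g_s$ are its queried points and the ends of its domain. Let $V_s$ be the set of their values. Initially, $V_1=\{1,2\}$ and $V_2=\{0,3\}$ are at distance 1. Queries at known points are ignored.

To embed the game, take the blocks $[3(j-1)/L,\,3j/L]$ for $1\le j\le\lfloor L/3\rfloor$. Put one copy of the game in each block, by the affine change of both arguments and values that sends $[0,3]$ to the block. Let each $g_s$ be the identity outside the copies of its domain. With $B=2$, the resulting scalar instance lies in $\mathcal G^2$.

**Lemma 4.** *On such an instance, every run of a private strategy pins a value in every copy of the game.*

*Proof.* By Lemma 2, $\mathcal I_1$ contains points $z_1<\dots<z_L$ with gaps greater than $1/L$. Hence $(i-1)/L<z_i<i/L$ for $1<i<L$, so $z_{3j-1}$ lies in the open middle third of block $j$. Since $g_1$ maps that third onto itself, the third contains a consistent key. By Lemma 1 and $L\epsilon=2^{-M}$, this key is pinned. ∎

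## 3.3 Proof of Theorem 3: Lower Bounds

### 3.3.1 Worst-Case Length

**Lemma 5.** *The responses in the matching game can be chosen so that pinning a value takes at least $(M-9)/7$ queries.*

*Proof.* Write $g_s(x)=x+p_s(x)$. For consecutive known points $l<r$, define the *slack*

$$\sigma(l,r)=\frac{r-l}{2}-|p_s(r)-p_s(l)|.$$

Linear interpolation is admissible whenever all slacks are nonnegative. We maintain a scale $d=2^{-k}$ such that:

- (i) $V_1$ and $V_2$ are at distance at least $d$;
- (ii) every slack satisfies $\sigma(l,r)\ge\frac12\min\{r-l,d\}$.

Both conditions hold initially with $d=1$, and they remain true when $d$ decreases. Consider a query $q\in(l,r)$ to $g_s$.

*Case 1: $q$ is within $d/4$ of $l$ or $r$.* By symmetry, suppose $q-l\le d/4$. Set $p_s(q)=p_s(l)$. The new value of $g_s$ is within $d/4$ of $g_s(l)$. The new slacks are $(q-l)/2$ and

$$\sigma(l,r)-\frac{q-l}{2}\ge\frac12\min\{r-q,\,3d/4\}.$$

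Thus (i) and (ii) hold at scale $d/2$.

*Case 2: $q$ is farther than $d/4$ from both.* Then $\sigma(l,r)\ge d/4$. Consider the choices of $p_s(q)$ satisfying

$$|p_s(q)-p_s(l)|\le\frac{q-l}{2}-\frac d{16},\qquad |p_s(q)-p_s(r)|\le\frac{r-q}{2}-\frac d{16}.\tag{4}$$

These are two intervals with radii at least $d/16$. The sum of their radii exceeds the distance between their centers by $\sigma(l,r)-d/8\ge d/8$. So (4) allows an interval of responses $g_s(q)$ of length at least $d/8$, and each such response leaves both new slacks at least $d/16$.

The interval of responses contains a half-open dyadic interval $D$ of length $d/16$. Take the least $j\ge0$ for which some dyadic subinterval of $D$ of length $2^{-j}d/16$ misses $V_1\cup V_2$. Respond with its midpoint. Conditions (i) and (ii) now hold at scale $2^{-k'}$, where $k'=k+5+j$.

*The total loss of scale.* Suppose there are $n$ queries. Let $P_i\le n+4$ count the dyadic intervals of length $2^{-i}$ that meet the final set $V_1\cup V_2$. The sequence $P_i$ is nondecreasing.

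In Case 2 with $j\ge1$, minimality means that all $2^{j-1}$ subintervals of $D$ at the preceding depth are occupied. Hence $P_{k'}-P_k\ge2^{j-1}-1\ge j-1$. Every step, in either case, therefore satisfies

$$k'-k\le6+P_{k'}-P_k.$$

Summing shows that the final scale satisfies $d\ge2^{-7n-4}$.

*Pinned values.* Fix $\theta\in(1,2)$. By (i), $\theta$ is at distance at least $d/2$ from some $V_s$. Let $x$ be its preimage under the linear interpolant of $g_s$. Then $x$ is at least $d/3$ from every known point of $g_s$.

By the calculation in Case 2, some admissible $\tilde g_s$ agreeing with the responses has $|\tilde g_s(x)-\theta|\ge d/16$. Its preimage of $\theta$ is at least $d/24$ from $x$. If $\theta$ is pinned, then $d\le24\cdot2^{-M}$, so $7n+4\ge M-5$. ∎

Fix the user's weights and seed, and answer by Lemma 5 separately in each block. Lemma 4 gives

$$N_{\mathcal G}^*\ge\lfloor L/3\rfloor\,(M-9)/7=\Omega(LM).$$

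### 3.3.2 Expected Length

**Lemma 6.** *There is a distribution of admissible pairs under which every player who always pins a value makes $\Omega(M/\log M)$ queries in expectation.*

*Proof.* Let $K=\lceil M\rceil$. For $1\le k\le K$, let $\varphi_{s,k}$ be piecewise linear with knots at the multiples of $2^{-k}$. Its values are zero at the ends of the domain and independent uniform $[0,1]$ variables at the interior knots. Take all these functions independent, and put

$$g_s(x)=x+\frac1{4K}\sum_{k=1}^K2^{-k}\varphi_{s,k}(x).$$

All slopes lie in $[\frac34,\frac54]$.

After a query $q$ to $g_s$, reveal, for each $k$, the variables of $\varphi_{s,k}$ at knots less than $2^{-k}$ from $q$. These determine the response. The unrevealed variables remain independent and uniform.

Let $D_n$ be the distance between $V_1$ and $V_2$ after $n$ queries, so that $D_0=1$. Set $\Lambda=2^{10}K^3$. We claim that, if $n<K$ and $D_n\ge16\cdot2^{-M}$, then

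$$\Pr(D_{n+1}<D_n/\Lambda\mid\text{the past})\le\frac1{2K}.\tag{5}$$

If the next query $q$ is within $D_n/4$ of a known point of the same function, then $D_{n+1}\ge D_n/2$. Otherwise, choose $k$ with $D_n/16<2^{-k}\le D_n/8$. This $k$ lies between 1 and $K$.

The level-$k$ knot nearest to $q$ is more than $2^{-k}$ from all known points of that function, so it is interior and unrevealed. Its variable enters $g_s(q)$ with coefficient at least $2^{-k}/(8K)\ge D_n/(128K)$. The response thus has conditional density at most $128K/D_n$.

The other function has at most $n+2\le2K$ known values. The probability of landing within $D_n/\Lambda$ of one of them is at most $512K^2/\Lambda$, which proves (5).

Let $n_0=\lfloor(M-4)/\log\Lambda\rfloor\le K$. By (5), with probability at least $\frac12$, we have $D_n\ge\Lambda^{-n}\ge16\cdot2^{-M}$ for every $n\le n_0$ that the run reaches.

No value is pinned at such a time. Indeed, any $\theta\in(1,2)$ is at least $D_n/2$ from some $V_s$. Then $x=g_s^{-1}(\theta)$ is at least $2D_n/5$ from the known points of $g_s$. Add to $g_s$ a tent centered at $x$, of radius $2D_n/5$ and height $D_n/10$. The result is admissible and agrees with the responses. It moves the preimage of $\theta$ by at least $D_n/15>2^{-M}$.

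The expected number of queries is therefore at least $(n_0+1)/2=\Omega(M/\log M)$. ∎

Draw the blocks independently from this distribution. Once the weights, the seed and the other blocks are fixed, a private strategy acts in the remaining block as a player who always pins a value. Adding the expectations gives $\overline N_{\mathcal G}^*=\Omega(LM/\log M)$.

The remaining term comes from the next lemma, proved in Appendix B.

**Lemma 7.** *Every strategy that is accurate on $\mathcal G^2$ has expected length at least $\frac12\lfloor\frac13\log(1/\epsilon)\rfloor=\Omega(M)$.*

## 3.4 Proof of Theorem 3: Upper Bounds

Theorem 1 with $T=2$ gives a strongly private strategy of length $O(LM)$. It remains to bound the expected length.

**Overview of the Strategy.** The user cannot choose her own minimizer, but she can place the decoys at random. Near a random point, a Lipschitz function is almost linear at most scales. Interpolation then gains order $\log M$ bits per query.

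### 3.4.1 Interpolation at a Typical Point

Define

$$h_t=\frac{v_{t,1}}{v_{t,1}-v_{t,2}},\qquad \rho(\alpha)=\frac{\alpha_2}{\alpha_1+\alpha_2}.$$

The sign of $\alpha\cdot v_t(x)$ is that of $h_t(x)-\rho(\alpha)$. The function $h_t$ is Lipschitz. Almost everywhere, $h_t'$ is a convex combination of $v_{t,1}'$ and $v_{t,2}'$, divided by $v_{t,1}-v_{t,2}\in[2,6]$. Its difference quotients therefore lie in $[\frac1{12},\frac34]$.

Set

$$R=\lceil M^{1/4}\rceil,\qquad K=\lceil M/\log R\rceil,\qquad \ell_k=R^{-k}/L,$$

so that $\ell_K\le\epsilon$. At level $k$, partition $[0,1)$ into half-open intervals of length $\ell_k$. Each has $R$ children at the next level.

**Lemma 8.** *Let $h$ have difference quotients in $[\frac1{12},\frac34]$, with known values at the multiples of $1/L$. There is a procedure that, given the value $h(x)$ for some $x\in[0,1)$, finds the level-$K$ interval containing $x$ and queries its ends. Its cost is at most $c(x)$, where $c$ is constant on level-$K$ intervals and*

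$$\int_0^1c(x)\,dx=O(M/\log M).$$

*Proof.* Write $\mu(J)$ for the average slope of $h$ on $J$, and $J_k(x)$ for the level-$k$ interval containing $x$. The known values identify $J_0(x)$.

Given $J=J_k(x)$, let $\lambda$ interpolate $h$ linearly between the ends of $J$, and solve $\lambda(\hat x)=h(x)$. Query the ends of the child containing $\hat x$. Then step toward $x$, one child at a time, until the values enclose $h(x)$. This takes at most $3+|\hat x-x|/\ell_{k+1}$ queries.

Summing over the children $J'$ of $J$, we have

$$|\hat x-x|\le12\,|h(x)-\lambda(x)|\le12\,\ell_{k+1}\Big(\frac34+\sum_{J'}|\mu(J')-\mu(J)|\Big).$$

We may therefore take

$$c(x)=12K+12\sum_{k<K}\ \sum_{J'\text{ child of }J_k(x)}|\mu(J')-\mu(J_k(x))|.$$

Let $\mu_k(x)=\mu(J_k(x))$. The slope of a parent is the mean of the slopes of its children, so

$$\sum_{k<K}\int_0^1(\mu_{k+1}-\mu_k)^2=\int_0^1\mu_K^2-\int_0^1\mu_0^2\le1.$$

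By Cauchy–Schwarz,

$$\int_0^1c=12K+12R\sum_{k<K}\int_0^1|\mu_{k+1}-\mu_k|\le12K+12R\sqrt K.$$

Finally, $K=O(M/\log M)$ and $R\sqrt K=O(M^{3/4})$. ∎

### 3.4.2 The Shifted Decoy Strategy

**Part 1: Submit fixed queries.** Query all multiples of $1/L$ in both problems.

**Part 2: Create decoys.** Draw $U$ uniformly from $\{i\ell_K/2:0\le i<R^K\}$, so that $U<1/(2L)$. Let

$$y_j=U+(j-1)\Big(\frac1L+\frac1{2L^2}\Big),\qquad j=1,\dots,L.$$

These points lie in $[0,1)$ and are more than $1/L$ apart. Query $y_j$ and $\min\{y_j+\epsilon,1\}$ in both problems.

**Part 3: Solve the other problem for the decoys.** For each $t$ and $j$, let $s$ be the other problem. If $h_s(0)\le h_t(y_j)<h_s(1)$, apply Lemma 8 to $h_s$ and the value $h_t(y_j)$.

**Part 4: Search and estimate.** Apply Lemma 3 with $G_1=G_2=L$.

### 3.4.3 Completing the Proof of the Upper Bound

**Accuracy Constraint.** This again follows from Lemma 3.

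**Privacy Constraint.** Suppose that $\rho(\alpha)$ exceeds $h_t(y_j)$ by a sufficiently small amount. Part 2 gives $\alpha$ a bracket of length at most $\epsilon$ in problem $t$. In problem $s$, its bracket lies in the closure of the interval found in Part 3, or is $\{0\}$ or $\{1\}$ if no search was needed.

Thus $\alpha$ is settled. It follows that $\mathcal I_t$ contains a right neighborhood of every $y_j$, which gives strong privacy.

**Expected Length.** The possible positions of the points $y_j$, over all $j$ and $U$, are at least $\ell_K/2$ apart. Each is used with probability $R^{-K}=L\ell_K$.

For a level-$K$ interval $J$, the set $h_t^{-1}(h_s(J))$ is an interval of length at most $9\ell_K$. It contains at most 19 possible positions. For each $t$, the expected cost of Part 3 is therefore at most

$$\sum_J19L\ell_K\,c(J)=19L\int_0^1c=O(LM/\log M).$$

The other parts use $O(L+M)$ queries. This completes the proof of Theorem 3. ∎

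# Chapter 4. Conclusions and Future Work

The additive privacy cost in [1] relies on the user's ability to choose a decoy's minimizer. A second problem with the same weights forces her to search for it. For $L\ge3$ and general convex costs, the total is quadratic in the number of interleaved problems. For consecutive problems, dense search is necessary until the last one.

Several questions remain. For $m\ge3$, or under strong privacy, we place the leading coefficient only between $TS_0$ and $TS_1$. The lower bound of Theorem 1 also becomes vacuous when $\delta^2\le5T\epsilon$.

The thesis [1] asks whether randomization helps in Private Optimization. Theorem 3 shows that it helps in expected length for two well-conditioned problems. We have not determined the optimal expected length for general costs, or its dependence on $T$ for well-conditioned ones.

# Appendix A. Additional Proofs for Chapter 2

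**Proof of Lemma 1.** Fix a seed that witnesses consistency. On every instance agreeing with $\tau$, the strategy with this seed and weights $\alpha$ produces $\tau$ and the same estimate $\hat x_t$. All the corresponding minimizers are within $\epsilon/2$ of that estimate. ∎

**Proof of Lemma 2.** An interval of length $\delta$ contains at most one of $L$ such points, which proves one direction.

Conversely, suppose that $E$ is not $(\delta,L-1)$-coverable. Put $E_1=E$ and $E_{i+1}=\{x\in E:x>\inf E_i+\delta\}$. The sets $E_1,\dots,E_L$ are nonempty, since otherwise the preceding intervals $[\inf E_i,\inf E_i+\delta]$ would cover $E$. Pick $z_L\in E_L$. Given $z_{i+1}\in E_{i+1}$, we have $z_{i+1}-\delta>\inf E_i$, so we can pick $z_i\in E_i$ with $z_i<z_{i+1}-\delta$. ∎

**Proof of Lemma 3.** A *continuation* specifies, for each $t$, a grid cell and the $b_t$ midpoints of some sequence of successive halvings of that cell. Number the continuations $0,\dots,Z-1$.

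An unsettled user bisects, in each problem, the grid cell containing her minimizer, and reports the midpoint of the final interval. A settled user submits continuation number $\lceil\|\alpha\|_1\rceil\bmod Z$ and reports the midpoints of her brackets. Both are accurate.

Every transcript consists of a public phase followed by a continuation. If $\alpha$ is settled by that phase, so are its positive multiples, and they have the same minimizers. One of these multiples selects the observed continuation and is therefore consistent. ∎

# Appendix B. Additional Proof for Chapter 3

**Proof of Lemma 7.** Use a scalar instance with $B=2$, key $\frac12$, and $g_2$ equal to the identity. Let $k=\lfloor\frac13\log(1/\epsilon)\rfloor$, and draw independent uniform signs $\xi_1,\dots,\xi_k$. Put

$$r_i=8^{-i}/2,\qquad z_0=\tfrac12,\qquad z_{i+1}=z_i+\xi_{i+1}r_i/4.$$

Let $g_1$ interpolate linearly the points $(z_i\pm r_i,\ \frac12\pm r_i)$, with matching signs, for $0\le i\le k$. Its slopes are $7/9$, $7/5$ or $1$, so the instance lies in $\mathcal G^2$. The minimizer in problem 1 is $z_k$.

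Outside $(z_i-r_i,z_i+r_i)$, the function $g_1$ depends only on $\xi_1,\dots,\xi_i$. To answer a query, reveal further signs until the query lies outside the current interval or no signs remain. The two possible next intervals are disjoint, so each new sign ends this process with probability at least $\frac12$. Conditionally on the past, a query thus reveals at most two signs on average.

Changing $\xi_k$ moves the minimizer by $2\cdot8^{-k}>\epsilon$. By Lemma 1, all $k$ signs are revealed before the user stops. Hence the expected number of queries is at least $k/2$. ∎
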